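# HOW MUCH OF THE GRID DOES IMAGINATION NEED? A SQUARE-ROOT THRESHOLD FOR WORST-CASE MISSING COMBINATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analogy training asks the representations of each 2×2 cell of attribute combinations to form a parallelogram. On star-shaped training sets, the analysis of LATTICE shows that small errors on all cells force a nearly additive representation. We determine, up to a constant factor, how much of the attribute grid an adversary can remove before a guarantee of this kind is lost. Suppose there are $M$ finite attributes, the missing combinations have mass $\delta$ under a product distribution, and every remaining cell has Euclidean defect at most $\varepsilon$. We prove that the representation is within $r$ of an additive map outside a set of mass $O(\delta\sqrt M+M^2\varepsilon/r)$. The constant is independent of the embedding dimension and of the numbers of attribute values. We then show that the tolerance $\delta\asymp M^{-1/2}$ cannot be improved, even on training sets where exact analogies force exact additivity. For uniform binary attributes and large $M$, we construct such a set with $\delta\le6/\sqrt M$. It carries a representation that violates a single cell, by at most $2^{-2^{\Omega(M)}}$, yet differs from every additive map by $\Omega(\sqrt M)$ on a quarter of the grid.

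## 1 INTRODUCTION

A representation is additive when each attribute value contributes a fixed vector, whatever the other values are. This structure lets a model describe a new combination from familiar parts, and it is closely tied to compositional generalization with linear readouts (Uselis et al., 2026). LATTICE (Anonymous, 2026) trains for it locally: it varies two attributes, holds the others fixed, and penalizes the failure of the four representations to form a parallelogram.

When do these local constraints control the whole representation? The LATTICE analysis answers this for *star-shaped* training sets, which contain every mixture of a training configuration with one fixed reference configuration. On such sets, zero defect implies additivity (its Theorem 1), and defect $\varepsilon$ implies distance at most $\binom M2\varepsilon$ from an additive map (its Corollary 1). Its Remark 1 observes that some condition on the training set is necessary, and its Appendix A leaves data with many unobserved combinations to future work.

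Two weaker conditions suggest themselves. One is high coverage of the grid. The other is algebraic: assume that the cell equations have only additive solutions. We find the order of coverage that suffices in the worst case, and we show that the algebraic condition does not change it. Our contributions are:

- **A guarantee for training sets of any shape.** Under a product distribution, missing mass $\delta$ costs only an exceptional set of mass $O(\delta\sqrt M)$. Elsewhere the error has order $M^2\varepsilon$ in probability, where $\varepsilon$ bounds every cell defect (Theorem 1).
- **An example at the same order of coverage.** For uniform binary attributes and large $M$, missing mass $6/\sqrt M$ allows doubly exponential amplification of one cell's error, although the exact equations have only additive solutions (Theorem 2).
- **The largest possible amplification.** For binary attributes and any fixed positive allowance of missing combinations, the worst factor over sets satisfying the algebraic condition is $2^{\Theta(2^M)}$ (Theorem 2 and Proposition 3).

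## 2 PROBLEM SETUP

### 2.1 Training Sets with Missing Combinations

Let $Y=Y_1\times\cdots\times Y_M$ be a finite grid, with $M\ge2$ and a product probability measure $\mu=\bigotimes_m\mu_m$. The training set $S\subseteq Y$ is arbitrary. Its complement $W:=Y\setminus S$ has *missing mass* $\delta:=\mu(W)$. A representation is a map $\varphi:S\to\mathbb R^n$, and distances are Euclidean. We write $y[m\to b]$ for $y$ with attribute $m$ set to $b$. Two configurations are *adjacent* if they differ in one attribute.

### 2.2 Cells and Additivity

A *cell* consists of two values of one attribute, two values of another, and fixed values for the rest. Its *square defect* is

$$\mathsf{sq}\,\varphi=\varphi(y^{(a,c)})-\varphi(y^{(a,d)})-\varphi(y^{(b,c)})+\varphi(y^{(b,d)}).$$

We say that $\varphi$ *has defect at most* $\varepsilon$ if $\|\mathsf{sq}\,\varphi\|\le\varepsilon$ on every cell contained in $S$. A map is *additive* if it has the form $h(y)=\sum_m\alpha_m(y_m)$. We call $S$ **determining** if every representation with zero defect agrees on $S$ with an additive map.

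## 3 THEORETICAL ANALYSIS

**Notation.** The letters $C,c,c_0,k_0$ denote positive absolute constants, and $C$ may change from line to line. All proofs are in Appendix B.

### 3.1 Additive Structure below the Threshold

**Theorem 1** (*Additivity with arbitrary missing combinations*). Let $S$ have missing mass $\delta$ under a product measure $\mu$, and let $\varphi:S\to\mathbb R^n$ have defect at most $\varepsilon$. For every $r>0$ there is an additive $h$ such that

$$\mu\{y:\ y\notin S\ \text{ or }\ \|\varphi(y)-h(y)\|>r\}\le C\Big(\delta\sqrt M+\frac{M^2\varepsilon}{r}\Big).\tag{1}$$

If $\varepsilon=0$, then $\varphi$ equals an additive map outside a set of mass $C\delta\sqrt M$.

The exact case is a second-order analogue of the vertex-isoperimetric inequality (Harper, 1966). On the uniform cube, that inequality implies that a function whose first differences vanish on $S$ is constant outside mass $O(\delta\sqrt M)$. Applying it to the displacement of each attribute gives $M$ exceptional sets, and nothing in those estimates prevents their union from covering the grid. Our proof charges the exceptions of all attributes to a single stopping time.

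### 3.2 Instability above the Threshold

Deleting the middle layer of the binary cube disconnects it, so missing mass of order $M^{-1/2}$ permits non-additive exact solutions. A rank computation detects that failure. The next example passes the rank check.

**Theorem 2** (*A dense, determining and unstable training set*). Let $\mu$ be uniform on $\{0,1\}^M$, and let $k$ be even with $k_0\le k\le M/2$. There are $S\subseteq\{0,1\}^M$ and $\psi:S\to\mathbb R$ such that:

(i) the missing mass is at most $4/\sqrt k$;

(ii) $S$ is determining;

(iii) exactly one cell of $S$ has nonzero defect, and its magnitude is at most $2^{-c2^{M-k}}$;

(iv) every additive $h$ satisfies $\mu\{y\in S:|\psi(y)-h(y)|>\sqrt k/32\}\ge1/4$.

Away from four central layers, $\psi$ is a single ReLU of the sum of $k$ attributes. Within those layers we keep enough configurations to rule out its kink exactly. However, the equations that rule it out pass through a long sequence of doublings, so a tiny error at the start pays for the whole kink.

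**Corollary 1** (*The threshold has order $M^{-1/2}$*). Consider uniform binary attributes and sufficiently large $M$.

(a) If $\delta\le c_0/\sqrt M$, every representation with defect at most $\varepsilon$ is within $CM^2\varepsilon$ of an additive map on at least nine tenths of the grid.

(b) If missing mass $6/\sqrt M$ is allowed, this fails even on determining sets, and even with $CM^2$ replaced by $2^{c2^{M/2}}$.

**Proposition 3** (*A ceiling on amplification*). If $S$ is determining and $\varphi$ has defect at most $\varepsilon$, some additive $h$ satisfies $\max_S\|\varphi-h\|\le|S|\,2^{|S|}\varepsilon$.

For a fixed allowance of missing mass, we can keep $k$ constant in Theorem 2. The example then matches Proposition 3 up to a factor in the exponent that depends only on the allowance.

### 3.3 Consequences for LATTICE

**Accuracy and parallelism do not reveal the example.** Put $\varphi(y)=(y,\psi(y))$. Coordinate readouts recover every attribute. Opposite sides are equal and nonzero on all training cells but one, so the parallelism score is exactly 1 on those cells. Conclusion (iv) still holds for $\varphi$.

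**The failure also occurs in an incomplete orthotopic split.** In the $c=1$ split of Camposampiero et al. (2025), regard all values of our $M$ attributes as easy. Append two attributes, each with easy value 0 and hard value 1, and retain $S\times\{00,10,01\}$. Each stratum loses a fraction at most $4/\sqrt k$.

The retained set is determining. Indeed, a zero-defect map is additive on each stratum, and cells between strata equate its slopes, because $S$ has an edge in every direction. Now extend $\psi$ by ignoring the new attributes. Its defect remains at most $2^{-c2^{M-k}}$, while its mean distance from any additive map is at least $\sqrt k/128$ on each retained stratum. The polynomial bound on the training defect in Corollary 2 of LATTICE therefore does not survive these deletions.

## 4 RELATED WORK

**Additivity from local constraints.** Passing from local conditions to additive representations is a classical theme in measurement theory (Luce & Tukey, 1964). Chateauneuf & Wakker (1993) treat subsets of products under connectedness assumptions. The closest quantitative result is the star-shaped bound of Anonymous (2026), which controls every training configuration. Theorem 1 removes the shape assumption at the price of an exceptional set. Sevi & Laulainen (2026) prove lower bounds using interactions that vanish on the training support. In Theorem 2, the interaction is large on the training set itself.

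**Direct sum testing.** Dinur & Golubev (2019) give a four-query additivity test over $\mathbb F_2$ with dimension-free soundness. Westover et al. (2024) analyze further tests, including one that tolerates online erasures. Their queries can differ in many attributes at once. Our threshold concerns queries that vary only two.

**Isoperimetry on product spaces.** First-order bounds at scale $M^{-1/2}$ follow from Harper (1966) and Talagrand (1993); see Bobkov & Götze (1999) for product measures and Kahn & Park (2020) for separators combining vertices and edges. Our Lemma 5 is a variant of these bounds, proved by a standard semigroup argument of the kind used by Ivanisvili et al. (2020). Following a gradient martingale along a random path is an idea we take from Eldan & Gross (2022). To our knowledge, the resulting second-order statement is new.

**Ill-conditioned complexes.** Black et al. (2023) construct simplicial complexes, including dense ones, whose Laplacian gaps are exponentially small in their size. Such amplification is thus a known phenomenon. In Theorem 2 only vertices may be chosen, every induced cell imposes an equation, and the error reaches a constant fraction of the grid at the smallest possible order of missing mass.

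## 5 CONCLUSIONS

Two-attribute analogies certify approximate additivity on most of a product grid when the missing mass is a small multiple of $M^{-1/2}$, wherever the missing combinations lie. For binary attributes, a larger constant already permits doubly exponential instability. Knowing that the exact equations have only additive solutions does not prevent it. Polynomial guarantees at lower coverage therefore need further assumptions on the training set or the encoder, or a different family of analogies.

## AI USE STATEMENT

This paper and its proofs were produced by an AI model. The proofs have not been machine-checked, and no experiments were run.

## A LIMITATIONS

Our constants are large, so the results make no numerical prediction for benchmarks with a few attributes. Theorem 1 assumes a product measure and a bound on every training cell, which is stronger than a small average loss. We establish optimality for the order of the missing mass, but not for the factor $M^2$. Theorem 2 concerns what cell defects can certify. It does not assert that training would find the constructed representation.

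## B THEORETICAL RESULTS AND PROOFS

### B.1 Preliminaries

Let $\nu$ be a product measure on a grid with at most $M$ attributes. Its *resampling chain* redraws each attribute from its marginal at the rings of an independent rate-one Poisson clock. If $E_m$ averages over attribute $m$ and $L_m:=I-E_m$, the associated semigroup is

$$P_t=\prod_m(E_m+e^{-t}L_m).$$

Let $P_t^m$ be the same product with factor $m$ omitted, so that attribute $m$ is frozen. For $f\ge0$ we have $P_t^mf\le e^tP_tf$. We also use the Hoeffding decomposition $f=\sum_Jf_J$. Its components are orthogonal, and $P_tf_J=e^{-t|J|}f_J$.

For a map $g$ into the unit ball of a real Hilbert space, put $\operatorname{Var}g:=\mathbb E\|g-\mathbb Eg\|^2$ and

$$G_t(y;m,b):=P_t^mg(y)-P_t^mg(y[m\to b]),\qquad |G_t(y)|^2:=\sum_m\mathbb E_{b\sim\nu_m}\|G_t(y;m,b)\|^2.$$

**Lemma 4** (Semigroup estimates). For every $y$,

$$|G_t(y)|^2\le\min\Big\{4M,\ \frac1{e^{-t}(1-e^{-t})}\Big\}.\tag{2}$$

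With $y\sim\nu$ and $b\sim\nu_m$ independent,

$$\operatorname{Var}_\nu g=\frac12\int_0^\infty e^{-t}\sum_m\mathbb E\langle G_0(y;m,b),G_t(y;m,b)\rangle\,dt,\tag{3}$$

$$\operatorname{Var}_\nu g\le2\int_0^1\mathbb E|G_t(y)|^2\,dt.\tag{4}$$

*Proof.* The bound $4M$ follows from $\|g\|\le1$. Let $z$ be the state of the chain at time $t$, started at $y$. Its coordinates are independent, so Bessel's inequality gives $\sum_m\operatorname{Var}\mathbb E[g(z)\mid z_m]\le1$. The coordinate $z_m$ is kept with probability $e^{-t}$ and otherwise redrawn. Writing a variance as half the mean squared distance between independent copies, the $m$-th summand is at least $e^{-t}(1-e^{-t})\mathbb E_b\|G_t(y;m,b)\|^2$. This proves (2).

Next, $P_tg(y)-P_tg(y[m\to b])=e^{-t}G_t(y;m,b)$, and

$$\mathbb E\langle f,L_mf'\rangle=\tfrac12\mathbb E\langle f(y)-f(y[m\to b]),\,f'(y)-f'(y[m\to b])\rangle.$$

The generator is $-\sum_mL_m$, so integrating $-\frac d{dt}\mathbb E\langle g,P_tg\rangle$ gives (3). Likewise,

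$$\operatorname{Var}g-\operatorname{Var}P_1g=\int_0^1e^{-2t}\mathbb E|G_t|^2dt.$$

Since $\operatorname{Var}P_1g\le e^{-2}\operatorname{Var}g$, this gives (4). □

**Lemma 5** below uses the following device for maps that are only partly defined.

**Measuring concentration.** For $R>0$, let $\Gamma_R$ be a feature map of the Gaussian kernel:

$$\langle\Gamma_R(v),\Gamma_R(v')\rangle=e^{-\|v-v'\|^2/(2R^2)}.$$

Its values are unit vectors, and it is $1/R$-Lipschitz. Given a map $s$ into $\mathbb R^n$ defined outside a set $B$, put $g=\Gamma_R\circ s$ outside $B$ and $g=0$ on $B$. Define

$$V(\nu):=1-\|\mathbb E_\nu g\|^2=\operatorname{Var}_\nu g+\nu(B).$$

There is a vector $v$ with

$$\nu\{z:\ z\in B\ \text{ or }\ \|s(z)-v\|>R\}\le3V(\nu).\tag{5}$$

To see this, take independent $z,z'\sim\nu$. The nonnegative variable $1-\langle g(z),g(z')\rangle$ has mean $V(\nu)$. It exceeds $1/3$ if either point is in $B$ or if $\|s(z)-s(z')\|>R$. Fix a $z'$ for which this event has conditional probability at most $3V(\nu)$. If $3V(\nu)<1$, then $z'\notin B$ and we take $v=s(z')$. Otherwise (5) is trivial.

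### B.2 Concentration Away from a Small Set

Write $\nu_{y,t}$ for the law at time $t$ of the $\mu$-resampling chain started at $y$. We use the same notation on a subset of the attributes. Put

$$w(t):=1+\sqrt{tM}.$$

**Lemma 5** (Local concentration). Suppose that $\|s(z)-s(z')\|\le\varepsilon$ for adjacent $z,z'\notin B$. For $0\le t\le1$,

$$V(\nu_{y,t})\le\frac{2\sqrt M\varepsilon}R+10\sqrt{w(t)\,\nu_{y,t}(B)}.\tag{6}$$

For $1\le t\le\infty$,

$$V(\nu_{y,t})\le3\,\mathbb E_{y'\sim\nu_{y,t-1/2}}V(\nu_{y',1/2}).\tag{7}$$

*Proof.* Set $\nu=\nu_{y,t}$ and $\beta=\nu(B)$, and apply Lemma 4 to the resampling semigroup of $\nu$ itself. We have

$$\|G_0(z;j,b)\|\le\varepsilon/R+\mathbf 1_{b\ne z_j}\big(\mathbf 1_B(z)+\mathbf 1_B(z[j\to b])\big).$$

The pair $(z,z[j\to b])$ is exchangeable. Also, $\int_0^\infty e^{-u}[e^{-u}(1-e^{-u})]^{-1/2}du=\pi$. Thus (2), (3) and Cauchy–Schwarz give

$$\operatorname{Var}_\nu g\le\frac\pi2\Big(\frac{\sqrt M\varepsilon}R+2\,\mathbb E_\nu[\mathbf 1_B\sqrt d]\Big),\qquad d(z):=\sum_j\nu_j\{b:b\ne z_j\}.$$

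Let $D$ be the Hamming distance from $z$ to $y$. Then $d\le D+tM$ and $\operatorname{Var}D\le\mathbb ED\le tM$. Hence $\mathbb E(\sqrt D-\sqrt{\mathbb ED})^2\le1$, and

$$\mathbb E_\nu[\mathbf 1_B\sqrt d]\le2\sqrt{tM}\,\beta+\sqrt\beta.$$

It follows that $V(\nu)\le2\sqrt M\varepsilon/R+2\pi w(t)\beta+\pi\sqrt\beta$. This proves (6) when $w(t)\beta\le1$. The other case follows from $V\le1$.

For (7), draw $y'\sim\nu_{y,t-1/2}$ and then $z\sim\nu_{y',1/2}$. Let $A$ be the set of attributes not resampled in the second step. For a centered scalar function $f(y')$, the Hoeffding decomposition under the law of $y'$ gives

$$\|\mathbb E[f\mid z]\|_2^2\le\mathbb E_A\|\mathbb E[f\mid y'_A]\|_2^2=\sum_{J\ne\emptyset}e^{-|J|/2}\|f_J\|_2^2\le e^{-1/2}\|f\|_2^2.$$

The adjoint conditional expectation has the same norm on centered functions. Applying it to each coordinate of $g$ yields $\operatorname{Var}\mathbb E[g(z)\mid y']\le e^{-1/2}\operatorname{Var}g(z)$. By the law of total variance, $\operatorname{Var}g(z)\le3\,\mathbb E\operatorname{Var}(g(z)\mid y')$. Adding $\mathbb P(z\in B)$ proves (7). □

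From now on, $P_t$ is the semigroup of $\mu$.

**Lemma 6** (Freezing any one attribute). For $f:Y\to\mathbb R$, let $f^*:=\max_m\sup_{1/2\le t\le\infty}|P_t^mf|$. Then $\|f^*\|_2\le C\|f\|_2$.

*Proof.* Put $f_i=\sum_{|J|=i}f_J$ and $f_{i,m}=\sum_{|J|=i,\,m\in J}f_J$. Then

$$P_t^mf=\sum_{i\ge0}e^{-ti}f_i+\sum_{i\ge1}(e^{-t(i-1)}-e^{-ti})f_{i,m},$$

so

$$f^*\le\sum_{i\ge0}e^{-i/2}|f_i|+\sum_{i\ge1}e^{-(i-1)/2}\Big(\sum_mf_{i,m}^2\Big)^{1/2}.$$

Take $L^2$ norms and use $\sum_m\|f_{i,m}\|_2^2=i\|f_i\|_2^2\le i\|f\|_2^2$. □

### B.3 Displacements along Light Paths

Assume the hypotheses of Theorem 1 with $\varepsilon>0$. Set $\gamma=10^{-8}$ and $R=\sqrt M\varepsilon/\gamma$, and define

$$\Omega:=\{y:w(1/2)P_{1/2}\mathbf 1_W(y)\ge\gamma\},\qquad\Omega^*:=\{y:(\mathbf 1_\Omega)^*(y)\ge\gamma\}.$$

Markov's inequality and Lemma 6 give

$$\mu(\Omega^*)\le C\mu(\Omega)\le Cw(1)\delta.\tag{8}$$

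Call $(t,y)\in[0,1]\times Y$ *heavy* if $w(t)P_t\mathbf 1_W(y)\ge\gamma$, or if $t=1$ and $y\in\Omega^*$. A path $(y_t)_{0\le t\le1}$ is *light* if no $(t,y_t)$ is heavy. A light path has $y_0\in S$.

For a fixed attribute $m$, write a configuration as $(z,a)$, where $a\in Y_m$ and the *context* $z$ lists the other attributes.

**Lemma 7** (Light paths identify displacements). There is an additive $h_0$ with the following property. Fix $m$ and $a,b\in Y_m$. Let $(z_t)_{0\le t\le1}$ be a piecewise constant path of contexts with $N$ jumps, each occurring in $(0,1)$ and changing one attribute. If $(z_t,a)$ and $(z_t,b)$ are both light, then $\Psi:=\varphi-h_0$ satisfies

$$\|\Psi(z_0,b)-\Psi(z_0,a)\|\le\kappa(N):=C(M+N)\sqrt M\,\varepsilon.$$

*Proof.* For each triple $(m,a,b)$, let $B$ consist of the contexts $z$ for which $(z,a)$ or $(z,b)$ is missing. Outside $B$, define $s(z)=\varphi(z,b)-\varphi(z,a)$. The bound on cell defects is exactly the hypothesis of Lemma 5. Call $v$ a *center* of a measure on contexts if the set

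$$\{z\notin B:\|s(z)-v\|\le R\}$$

has measure at least $9/10$. By (5), a center exists whenever $V\le1/30$.

**Step 1: centers exist.** Suppose $t\le1$ and $w(t)P_t\mathbf 1_W\le\gamma$ at both $(z,a)$ and $(z,b)$. Since $P_t^m\mathbf 1_W\le eP_t\mathbf 1_W$, we have $w(t)\nu_{z,t}(B)\le2e\gamma$. By (6),

$$V(\nu_{z,t})\le2\gamma+10\sqrt{2e\gamma}\le1/400.\tag{9}$$

Suppose instead that $1\le t\le\infty$ and $P^m_{t-1/2}\mathbf 1_\Omega\le\gamma$ at both configurations. In (7), the bound (9) applies to the intermediate context except with probability $2\gamma$. Therefore

$$V(\nu_{z,t})\le3(1/400+2\gamma)<1/30.\tag{10}$$

**Step 2: the additive map.** Call $a\in Y_m$ *admissible* if $\mathbb P((z,a)\in\Omega)\le\gamma$ for $z\sim\bigotimes_{j\ne m}\mu_j$. Every coordinate of a point outside $\Omega^*$ is admissible. For admissible $a,b$, the case $t=\infty$ of (10) gives a center $v_m(a,b)$ of $\bigotimes_{j\ne m}\mu_j$.

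Fix an admissible $a_0$, if there is one. Set $\alpha_m(a)=v_m(a_0,a)$ for admissible $a$, and $\alpha_m(a)=0$ otherwise. The three sets of measure at least $9/10$ associated with $(a_0,a)$, $(a_0,b)$ and $(a,b)$ intersect. At a common context the displacements telescope, so

$$\|v_m(a,b)-\alpha_m(b)+\alpha_m(a)\|\le3R.\tag{11}$$

Put $h_0(y)=\sum_m\alpha_m(y_m)$.

**Step 3: following the center.** Extend the path by $z_t=z_1$ for $t>1$. Cut $[0,\infty]$ at its jumps and at the times when $e^{-t}$ is a multiple of $1/(2M)$. This produces at most $2M+N$ intervals, each with a constant context $z$. Both endpoint measures $\nu_{z,t}$ of each interval have centers, by Step 1 and continuity in $t$. Fix one center for each such measure, using $v_m(a,b)$ at infinity.

The endpoint measures of an interval have total variation distance at most $M|e^{-t}-e^{-t'}|\le1/2$. Their sets of measure $9/10$ thus intersect, and their centers differ by at most $2R$.

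At a jump in attribute $j$, the measures before and after have the same marginal on the other attributes. Condition each on attribute $j$ having its path value, an event of probability at least $1/e$. Each set of measure $9/10$ retains conditional probability at least $1-e/10>1/2$. The two sets therefore contain adjacent contexts, and the centers differ by at most $2R+\varepsilon\le3R$.

Finally, $\nu_{z_0,0}$ is a point mass, so its center is within $R$ of $s(z_0)$. Summing these bounds and using (11) proves the lemma. □

### B.4 Proof of Theorem 1

First assume $\varepsilon>0$. Let $g=\Gamma_r\circ\Psi$ on $S$ and $g=0$ on $W$, and define $G_t$ from this $g$ and $\mu$. By (5), with $h=h_0+v$, it suffices to prove

$$\operatorname{Var}_\mu g\le C(\delta\sqrt M+M^2\varepsilon/r).\tag{12}$$

For $0\le t\le1$, (2) implies

$$|G_t|\le3/\sqrt t,\qquad|G_t|\le5\sqrt M/w(t).\tag{13}$$

**Step 1: one stopping time.** Run the stationary resampling chain for one unit of time, and index it by the time remaining. Thus it starts at $X_1\sim\mu$ and ends at $X_0$. For every $f$, the process $P_tf(X_t)$ is a martingale as $t$ decreases.

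Let $T$ be the largest $t$ for which $(t,X_t)$ is heavy, with $T=-\infty$ if the path is light. This is the first heavy time in the running order. It is attained because the path is right-continuous in that order and the set of heavy pairs is closed. Optional stopping gives

$$\delta\ge\mathbb E[P_T\mathbf 1_W(X_T);\,T\ge0].$$

If $T\ge0$ and $X_1\notin\Omega^*$, the integrand is at least $\gamma/w(T)$. If $X_1\in\Omega^*$, then $T=1$. Together with (8), this yields

$$\mathbb E[1/w(T);\,T\ge0]\le C\delta,\qquad\mathbb P(T\ge0)\le C\delta\sqrt M.\tag{14}$$

**Step 2: one attribute.** Fix $m$. Let $X^m_t=(z_t,a)$ be the chain obtained by ignoring clock $m$, and let $X'_t=(z_t,b)$ with an independent $b\sim\mu_m$. These two paths are exchangeable. Let $T^m,T'$ be their first heavy times, and let $N^m$ be their common number of jumps. The process

$$\Delta_t:=G_t(X_t^m;m,b)=P_t^mg(z_t,a)-P_t^mg(z_t,b)$$

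is a martingale for the filtration $\mathcal F_t=\sigma(a,b,z_u:u\ge t)$.

Fix $t\in(0,1)$ and put $\tau=\max(T^m,T',0)$. On the event $\{\tau<t\}\in\mathcal F_t$, optional stopping gives $\Delta_t=\mathbb E[\Delta_\tau\mid\mathcal F_t]$. If both paths are light, then $\tau=0$ and Lemma 7 gives $\|\Delta_0\|\le\kappa(N^m)/r$. Consequently,

$$\|\Delta_\tau\|\le\|\Delta_{T^m}\|\mathbf 1_{T^m\ge0}+\|\Delta_{T'}\|\mathbf 1_{T'\ge0}+\kappa(N^m)/r.$$

Split $\mathbb E\|\Delta_t\|^2$ according to whether $\tau\ge t$. Exchanging the two paths changes only the sign of $\Delta$, so

$$\mathbb E\|\Delta_t\|^2\le\mathbb E\Big[2\|\Delta_t\|^2\mathbf 1_{T^m\ge t}+2\|\Delta_t\|\|\Delta_{T^m}\|\mathbf 1_{T^m\ge0}+\|\Delta_t\|\frac{\kappa(N^m)}r\Big].\tag{15}$$

**Step 3: summing over attributes.** The bracket in (15) is a nonnegative function of the path $X^m$ and of $b$. With probability $1/e$, independently of these, clock $m$ never rings and $X=X^m$. We may therefore replace $X^m$ by $X$ at the cost of a factor $e$. All attributes now share the stopping time $T$.

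On the left of (15), $(X_t^m,b)$ has law $\mu\otimes\mu_m$. Sum over $m$ and apply Cauchy–Schwarz in $(m,b)$. With $N$ the number of jumps of $X$,

$$\mathbb E_\mu|G_t|^2\le e\,\mathbb E\Big[\underbrace{2|G_t(X_t)|^2\mathbf 1_{T\ge t}}_{\text{(I)}}+\underbrace{2|G_t(X_t)|\,|G_T(X_T)|\mathbf 1_{T\ge0}}_{\text{(II)}}+\underbrace{|G_t(X_t)|\frac{\sqrt M\kappa(N)}r}_{\text{(III)}}\Big].$$

**Step 4: integrating over time.** Resampling attribute $m$ to $b$ changes the martingale $P_tg(X_t)$ by $-e^{-t}G_t(X_t;m,b)$. Its predictable quadratic variation thus accumulates at rate $e^{-2t}|G_t(X_t)|^2$. Conditional on the path up to $T\ge0$, the expected remaining quadratic variation is the conditional variance of $g(X_0)$, which is at most 1. Hence

$$\int_0^1\mathbb E\,\text{(I)}\,dt\le2e^2\,\mathbb P(T\ge0)\le C\delta\sqrt M.$$

By (13) and (14),

$$\int_0^1\mathbb E\,\text{(II)}\,dt\le60\sqrt M\,\mathbb E[1/w(T);\,T\ge0]\le C\delta\sqrt M.$$

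Since $\mathbb EN\le M$, (13) also gives $\int_0^1\mathbb E\,\text{(III)}\,dt\le CM^2\varepsilon/r$. Substituting into (4) proves (12), and hence (1).

**Step 5: zero defect.** If the defect is zero, apply (1) with $\varepsilon\downarrow0$ and $r=\sqrt\varepsilon$. Because $Y$ is finite, the set on which the approximation holds equals a fixed set $S^\circ\subseteq S$ along a subsequence. It satisfies $\mu(Y\setminus S^\circ)\le C\delta\sqrt M$. Restrictions of additive maps to $S^\circ$ form a closed linear space, so $\varphi|_{S^\circ}$ belongs to it. □

### B.5 Proof of Theorem 2

We use one external result: there is an absolute $c>0$ such that every cube $\{0,1\}^d$ contains an induced path with at least $c2^d$ vertices (Abbott & Katchalski, 1991). In an induced path, only consecutive vertices are adjacent.

Write a configuration as $(z,p)$, with $z\subseteq\{1,\dots,k\}$ and an *address* $p\in\{0,1\}^{M-k}$. Define the *level* $\ell(z)=|z|-k/2$ and put $\psi_0(z)=\max(\ell(z),0)$. At every address we include the *lower region* $\ell\le-2$ and the *upper region* $\ell\ge3$, with $\psi=\psi_0$. Each level has mass at most $k^{-1/2}$, which proves (i).

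Fix $A\subseteq\{7,\dots,k\}$ with $|A|=k/2-3$. A word such as $123$ denotes $A\cup\{1,2,3\}$. A word with $j$ letters has level $j-3$.

**Step 1: bridges.** Choose $k$ affinely independent points of level 0, at distance at least 20 from each other and from $A$. For large $k$ this can be done greedily. Indeed, fewer than $k$ points lie in the zero set of an affine function that is nonconstant on the hyperplane $\ell=0$. Two of its coefficients differ. Swapping those two coordinates changes its value on at least half of level 0, so it is nonzero on at least a quarter of that level. The distance conditions exclude only polynomially many points.

For each chosen point $v$, select two elements $i,j\in v$ and a three-element set $J$ disjoint from $v$. At every address include the *bridge*

$$\{v\setminus\{i\},\ v\setminus\{j\}\}\cup\{v\cup J':J'\subsetneq J\},$$

with $\psi=\psi_0$. A cell on which $\psi_0$ has nonzero defect must contain two points of level 0 at distance two. So far there is no such cell.

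**Step 2: a doubling round.** A *frame* is a set of words placed at one address. The table defines six frames and their values in terms of a parameter $\lambda$. Brackets denote values of $\psi$, and all two-letter words have value 0.

| Frame | Two-letter words | Three-letter words | Four-letter words |
|---|---|---|---|
| $F_1$ | 12, 24 | $[123]=\lambda$, $[124]=0$ | $[1234]=\lambda$ |
| $F_2$ | 12, 14, 15, 34 | $[123]=[135]=\lambda$, $[125]=[134]=0$ | $[1234]=[1235]=\lambda$ |
| $F_3$ | 14, 15, 34 | $[124]=[135]=\lambda$, $[134]=0$ | $[1234]=\lambda$ |
| $F_4$ | 14, 15 | $[124]=[135]=\lambda$, $[145]=0$ | $[1345]=\lambda$ |
| $F_5$ | 14, 15 | $[124]=[134]=\lambda$, $[145]=0$ | $[1345]=\lambda$, $[1234]=2\lambda$ |
| $F_6$ | 14, 23, 34 | $[123]=2\lambda$, $[124]=\lambda$, $[234]=0$ | $[1234]=2\lambda$ |

No cell meets both a frame and a bridge. Classify the cells at one address that meet a frame by their top vertex:

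- A two-letter top has its other corners in the lower region, so its value must be 0.
- A three-letter top requires two of its two-letter subwords to be present, and its value must then be 0. These are exactly the three-letter words assigned 0 above.
- A four-letter top requires two three-letter subwords and their intersection to be present. The next table lists all the resulting equations.

| Frame | Equations with a four-letter top | Longer words shared with the preceding frame |
|---|---|---|
| $F_1$ | $[1234]=[123]+[124]$ | see Step 3 |
| $F_2$ | $[1235]=[123]+[125]=[125]+[135]$ | 123, 1234 |
| $F_3$ | $[1234]=[124]+[134]$ | 134, 135, 1234 |
| $F_4$ | $[1345]=[135]+[145]$ | 124, 135 |
| $F_5$ | $[1345]=[134]+[145]$, $[1234]=[124]+[134]$ | 124, 145, 1345 |
| $F_6$ | $[1234]=[123]+[234]$ | 124, 1234 |

The two tables show three properties:

(P1) All equations hold, and consecutive frames give equal values to shared words.

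(P2) Each shared word is joined to the lower region by a descending chain of shared words.

(P3) The shared words and the forced zeros determine the remaining values through the listed equations.

**Step 3: chaining the rounds.** Let $\sigma$ be the permutation $1\mapsto2\mapsto3\mapsto1$. The frame $\sigma(F_1)$ with parameter $2\lambda$ is contained in $F_6$ with parameter $\lambda$, and their values agree. For an integer $K$, form the following sequence:

1. An initial frame $\{12,13,123\}$, with $[12]=[13]=0$ and $[123]=2^{-K}$.
2. For $i=0,\dots,K-1$, the frames $\sigma^i(F_1),\dots,\sigma^i(F_6)$ with $\lambda=2^{i-K}$.
3. A final frame consisting of $\sigma^K(F_1)$ with $\lambda=1$, together with $[12345]=[12346]=2$.

The initial frame shares 12 and 123 with the first copy of $F_1$. Each later copy of $F_1$ is contained in its predecessor. Thus shared values agree at every transition, and (P2) and (P3) hold for all words with at most four letters.

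Place these $6K+2$ frames at consecutive addresses of an induced path. For large $k_0$ we can take $K\ge c2^{M-k}$. This completes the definition of $S$ and $\psi$.

**Step 4: the defects.** In the initial frame, the cell $\{1,12,13,123\}$ has defect $2^{-K}$. In the final frame, the cell $\{1234,12345,12346,123456\}$ has defect $1-2-2+3=0$. Any other cell at that address containing a five-letter word has its remaining corners in the upper region, and $\psi=\ell$ on it. All other cells at a fixed address were checked in Steps 1 and 2.

Adjacent addresses give equal values to every $z$ they share, because the path is induced. Every cell that varies an address coordinate therefore has zero defect. This proves (iii).

**Step 5: the set is determining.** Let $f:S\to\mathbb R^n$ have zero defect. On a downward closed subset of a binary cube, zero defect implies additivity, by induction on the number of ones. The same holds on upward closed subsets. After subtracting an additive map, we may thus assume that $f=0$ on the lower region and $f=h_+$ on the upper region, across all addresses, with $h_+$ additive.

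Completing cells from below gives $f=0$ at all included points of level $-1$, and then at each bridge center. Completing cells from above gives $f=h_+$ at all included points of level 2, then at the bridge points of level 1, and then at each center. So $h_+$ vanishes at every center and every address. The centers affinely span $\ell=0$, whence

$$h_+(z,p)=\ell(z)\,u\quad\text{for some }u\in\mathbb R^n.$$

The cell $\{1,12,13,123\}$ forces $f=0$ on the initial frame. Suppose $f$ vanishes on the frame at $p$, and let $p'$ be the next address. Cells between these addresses make $f(z,p')-f(z,p)$ constant along every chain in (P2). This difference is zero in the lower region, so $f$ vanishes on the shared words at $p'$. By (P3), it vanishes on all words there with at most four letters.

By induction, $f(1234)=0$ in the final frame. The cell with top $123456$ now gives $0-2u-2u+3u=0$. Hence $u=0$ and $f=0$ throughout $S$, proving (ii).

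**Step 6: distance from additivity.** Let $\bar y$ be the coordinatewise complement of $y$. For additive $h$, the sum $h(y)+h(\bar y)$ is constant. If $|\ell(z)|\ge3$, both points belong to $S$ and $\psi(y)+\psi(\bar y)=|\ell(z)|$.

Put $r=\sqrt k/32$. Both errors can be at most $r$ only if $|\ell(z)|$ lies in a fixed interval of length $4r$. This allows at most $8r+2$ levels. Together with the five levels $|\ell|\le2$, they have mass at most $(8r+7)/\sqrt k\le1/2$ for large $k_0$. In every remaining antipodal pair, both points lie in $S$ and at least one has error greater than $r$. This proves (iv). □

### B.6 Proofs of Corollary 1 and Proposition 3

*Proof of Corollary 1.* For (a), let $C$ be the constant of Theorem 1, and take $c_0=1/(20C)$ and $r=20CM^2\varepsilon$. When $\varepsilon=0$, use the exact statement. For (b), take the largest even $k\le M/2$ in Theorem 2. For large $M$, we have $4/\sqrt k\le6/\sqrt M$ and $\sqrt k/32\ge1$, while $2^{c2^{M/2}}$ times the defect is at most 1. □

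*Proof of Proposition 3.* Let $D$ be the matrix sending values on $S$ to cell defects, and let $\rho\le|S|$ be its rank. The case $\rho=0$ is immediate. Otherwise choose a nonsingular $\rho\times\rho$ submatrix $D_0$. Its determinant is a nonzero integer, and its rows have norm at most 2. By Cramer's rule and Hadamard's inequality, the entries of $D_0^{-1}$ have magnitude at most $2^{\rho-1}$.

There is therefore a map $\eta$, supported on the chosen columns, with $D\eta=D\varphi$ on the chosen rows and $\max_S\|\eta\|\le\rho2^{\rho-1}\varepsilon$. These rows span the row space of $D$, so $D(\varphi-\eta)=0$. Since $S$ is determining, $\varphi-\eta$ is additive on $S$. □
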